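\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}
\newcommand{\p}{\bm{p}}\newcommand{\bc}{\bm{c}}\newcommand{\bd}{\bm{d}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\be}{\bm{e}}
\newcommand{\G}{\bm{G}}\newcommand{\bH}{\bm{H}}\newcommand{\bS}{\bm{S}}
\newcommand{\T}{^{\intercal}}\newcommand{\tb}{\bar{\tau}}
\DeclareMathOperator{\inte}{int}

\title{ABA: An averaged barrier algorithm for nonconvex optimization --
Square Root Iteration Bounds for Approximate KKT Points}
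\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear programs with $m$ inequality constraints, the iteration bound of
interior point methods grows like $\sqrt m$. For nonconvex objectives, the known
interior point bounds for reaching a given complementarity gap grow at least like
$m$. We recover the square root with a two phase method, the Averaged Barrier
Algorithm (ABA). Let $f$ be any quadratic function on a polytope with nonempty
interior, and let $\x_0$ be an approximate analytic center. After
$O(\sqrt m\,(1+(f(\x_0)-\min f)/\delta))$ iterations, ABA returns a feasible point
and nonnegative multipliers for which the gradient of the Lagrangian is zero and
the complementarity gap is at most $\delta$. The constant is absolute. Each
iteration solves one linear system and one trust region subproblem exactly. If $f$
has a Lipschitz continuous Hessian, both KKT errors are reduced to a small
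tolerance $\varepsilon$ in $O(\varepsilon^{-3/2}+\sqrt m\,\varepsilon^{-5/4})$
iterations, with a constant that depends only on the Lipschitz constant and on
$\max f-\min f$. Both bounds extend to compact convex sets with a self-concordant
barrier, whose parameter then replaces $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The complexity theory of interior point methods began with Karmarkar's algorithm
\cite{Kar}, whose iteration bound for a linear program is proportional to the
number $m$ of inequality constraints. Renegar \cite{Ren} reduced this factor to
$\sqrt m$, and Nesterov and Nemirovskii \cite{NN} extended the square root bound
to convex programs with a self-concordant barrier. For a nonconvex objective the
usual goal is an approximate KKT point, since computing an exact one is
CLS-complete even for a quadratic function on a box \cite{FGHS}. In the 1990s, Ye
\cite{Ye92,Ye98} combined interior point ideas with ball constrained quadratic
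subproblems. He obtained a fully polynomial approximation scheme for indefinite
quadratic programming whose cost is nearly linear in the reciprocal of the
complementarity gap. Barrier methods for more general objectives and for conic
constraints followed \cite{BCY,DS,HLY,HL,OW}. These methods decrease a potential
such as $f+\tau B$, where $B$ is a barrier, until the current iterate is nearly
stationary. The guaranteed decrease in one step is at most of order $\tau$, and a
gap $\delta$ requires $\tau$ to be of order $\delta/m$. Even for a quadratic
objective, this reasoning gives at best $O(m\Delta/\delta)$ iterations, where
$\Delta$ is the initial optimality gap. To our knowledge, no nonconvex counterpart
of Renegar's improvement was known.

Other methods avoid an explicit dependence on $m$ at a price. Conditional gradient
steps need a number of iterations of order $\delta^{-2}$, with a constant that
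depends on the curvature of $f$ \cite{LJ}; see \cite{Barrier} for lower bounds on
first-order methods under constraints. Cubic regularization needs
$O(\varepsilon^{-3/2})$ function evaluations \cite{CGT}, but each subproblem is
itself a nonconvex problem over the feasible set; see \cite{Landscape} for the
hardness of such subproblems. The projected Newton method in \cite{XW} treats bound
constraints under a componentwise criterion that permits negative multipliers.

Our starting point is the algorithm NPASA of Diffenderfer and Hager \cite{DH}. It
reduces a nonlinear program to subproblems, in general nonconvex, of the form
\begin{equation}\label{prob}
\min\ f(\x)\quad\text{s.t.}\quad \x\in\Omega,
\end{equation}
where $\Omega=\{\x\in\mathbb R^n:\bm r(\x)\le\bm0\}$,
$\bm r(\x)=\bm A\x-\bm b$ and $\bm A\in\mathbb R^{m\times n}$. Its error estimator
$E_{m,0}$ combines the gradient of the Lagrangian with the total complementarity
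gap $-\bm\mu\T\bm r(\x)$. The global analysis in \cite{DH} is asymptotic. We ask
how many Newton-type steps are needed to make these two errors small.

The Averaged Barrier Algorithm (ABA) maintains two points. The point $\z$ takes
short steps in the geometry of the barrier. The point $\y$ is a weighted average of
earlier points, and it is $\y$ that is returned. An iteration has three parts:
\begin{enumerate}
\item A Newton step that centers $\z$ for the linear objective given by
$\nabla f(\y)$.
\item A trust region step for $\z$.
\item An averaging step that moves $\y$ toward $\z$, with a weight determined by
the trust region multiplier.
\end{enumerate}
In the main phase, a large multiplier forces a large decrease at $\z$, and a small
multiplier permits a large decrease at $\y$. For quadratic $f$, the combined
decrease is of order at least $\sqrt m\,\tau$ rather than $\tau$. This gives a
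point with zero Lagrangian gradient and gap at most $\delta$ in
\[
O\bigl(\sqrt m\,(1+\Delta/\delta)\bigr)
\]
iterations (Theorem~\ref{thm:qp}). Theorem~\ref{thm:lh} treats objectives with a
Lipschitz Hessian, with $\max f-\min f$ in place of $\Delta$. Both theorems assume
that $\Omega$ is compact with nonempty interior and that an approximate analytic
center is given. They count iterations in exact arithmetic.

Section~\ref{sec:est} introduces the error estimator that ABA uses, and
Section~\ref{sec:alg} states and motivates the algorithm. The two phases are
analyzed in Sections~\ref{sec:one} and \ref{sec:two}. Section~\ref{sec:main}
contains the main theorems, an application to NPASA, and an example showing that
the factor $\sqrt m$ is necessary for short step methods. Standard facts on
self-concordance, labeled (S1)--(S5), are listed in Appendix~\ref{app}.

\subsection{Notation}
Vectors and matrices are boldface, gradients are columns, and $\|\cdot\|$ is the
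Euclidean norm. For $\G\succeq\bm0$ we put $\|\bv\|_{\G}=(\bv\T\G\bv)^{1/2}$, and
for $\G\succ\bm0$ we put $\|\bv\|_{\G}^*=(\bv\T\G^{-1}\bv)^{1/2}$. The Bregman
distance of a convex function $\beta$ is
\[
V_\beta(\y,\z)=\beta(\y)-\beta(\z)-\nabla\beta(\z)\T(\y-\z)\ge0 .
\]
The letter $C$ stands for absolute constants, which we have not tried to optimize.
The following assumptions hold throughout.
\begin{itemize}
\item[(\textbf{B})] $\Omega\subset\mathbb R^n$ is compact and convex with nonempty
interior, and $B$ is a $\nu$-self-concordant barrier for $\Omega$. A point
$\x_0\in\inte\Omega$ with $\|\nabla B(\x_0)\|^*_{\nabla^2B(\x_0)}\le1/20$ is given.
\item[(\textbf{LH})] $f\in\mathcal C^2$, and
$\|\nabla^2f(\x)-\nabla^2f(\x')\|\le M\|\x-\x'\|$ on $\Omega$ for a known
$M\ge0$. The case $M=0$ is that of a quadratic objective.
\end{itemize}
For a polytope, the logarithmic barrier $B(\x)=-\sum_i\log(-r_i(\x))$ has $\nu=m$.
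Linear equality constraints are handled by working in the affine hull of $\Omega$.
Finding $\x_0$ is a convex problem that does not involve $f$, and we do not count
its cost. We write
\[
f^*=\min_\Omega f,\qquad \Delta=f(\x_0)-f^*,\qquad \Lambda=\max_\Omega f-f^* .
\]
In the analysis we add a constant to $B$ so that $\min B=0$. Then (S4) gives
$B(\x_0)\le0.002$.

\section{Error Estimators for Nonconvex Optimization}\label{sec:est}

\begin{definition}
A point $\y\in\Omega$ is an \emph{$(\varepsilon,\delta)$-KKT point} of
(\ref{prob}) if there is a vector $\bm\xi$ with
\[
\|\nabla f(\y)+\bm\xi\|\le\varepsilon
\qquad\text{and}\qquad
\bm\xi\T(\x-\y)\le\delta\quad\text{for all }\x\in\Omega .
\]
\end{definition}
For a polytope, linear programming duality gives
$\max_{\x\in\Omega}\bm\xi\T(\x-\y)
=\min\{-\bm\mu\T\bm r(\y):\bm A\T\bm\mu=\bm\xi,\ \bm\mu\ge\bm0\}$.
The definition is then equivalent to the existence of $\bm\mu$ with
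\begin{equation}\label{eq:kkt}
\bm\mu\ge\bm0,\qquad\|\nabla f(\y)+\bm A\T\bm\mu\|\le\varepsilon,
\qquad-\bm\mu\T\bm r(\y)\le\delta .
\end{equation}

We certify a point $\y$ with the help of a second point $\z$. Fix parameters
$\tau>0$, $\kappa\in[1,\nu]$ and $\gamma\ge0$, and define
\[
F=\frac f\tau,\qquad
R(\bu)=\kappa\Bigl(\frac{\gamma^2\|\bu\|^2}2+\frac{\gamma^4\|\bu\|^4}4\Bigr),
\qquad \beta_{\y}(\x)=B(\x)+R(\x-\y).
\]
The term $R$ serves only to control Taylor remainders. For quadratic $f$ we take
$\gamma=0$, so that $\beta_{\y}=B$. A pair $(\y,\z)$ of interior points is
\emph{centered} if
\begin{equation}\label{eq:centered}
\|\bc\|_{\G}\le\frac1{20},\quad\text{where}\quad
\G=\nabla^2\beta_{\y}(\z),\quad
\bc=-\G^{-1}\bigl(\nabla F(\y)+\nabla\beta_{\y}(\z)\bigr).
\end{equation}
Note that the objective is differentiated at $\y$ and the barrier at $\z$. The
error estimator of the pair is
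\[
V(\y,\z):=V_{\beta_{\y}}(\y,\z).
\]

\begin{lemma}\label{lem:R}
The functions $R$ and $\beta_{\y}$ are self-concordant. With
$\chi=\gamma\|\bu\|$,
\begin{equation}\label{eq:R}
\nabla R(\bu)=\kappa\gamma^2(1+\chi^2)\bu,\qquad
\nabla^2R(\bu)=\kappa\gamma^2\bigl((1+\chi^2)\bm I+2\gamma^2\bu\bu\T\bigr).
\end{equation}
If $\bu=\z-\y$, then
\begin{equation}\label{eq:V}
V(\y,\z)=V_B(\y,\z)+\kappa\Bigl(\frac{\chi^2}2+\frac{3\chi^4}4\Bigr),\qquad
\|\bu\|^2_{\nabla^2R(\bu)}=\kappa(\chi^2+3\chi^4)\le4V(\y,\z).
\end{equation}
\end{lemma}
\begin{proof}
The formulas follow by differentiation. Given a direction $\bv$, put
$a=\gamma\|\bv\|$ and $b=\gamma^2|\bu\T\bv|$. The second derivative of $R$ along
$\bv$ is at least $\kappa(a^2+3b^2)$, and the third has absolute value
$6\kappa a^2b$. The inequality of arithmetic and geometric means gives
$(a^2+3b^2)^{3/2}\ge\frac92a^2b$. Since $\kappa\ge1$, the function $R$ is
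self-concordant, and hence so is $\beta_{\y}$.
\end{proof}

We will use the elementary inequality
\begin{equation}\label{eq:log}
t\le2\bigl(t-\log(1+t)\bigr)+0.4\qquad(t>-1).
\end{equation}

\begin{theorem}\label{thm:cert}
Suppose $(\y,\z)$ is centered and $V(\y,\z)\le\kappa$. Then $\y$ is a
$(3\tau\kappa\gamma,\,4\tau\nu)$-KKT point, with
$\bm\xi=\tau(\nabla B(\z)+\nabla^2B(\z)\bc)$. Moreover,
$\|\bv\|_{\nabla^2B(\z)}\le6.4\nu$ whenever $\y\pm\bv\in\Omega$.
\end{theorem}
\begin{proof}
Let $\bu=\z-\y$ and $\bS=\nabla^2R(\bu)$. The definition of $\bc$ gives
$\nabla f(\y)+\bm\xi=-\tau(\nabla R(\bu)+\bS\bc)$. By (\ref{eq:V}) we have
$\chi\le1$. Hence $\|\nabla R(\bu)\|\le2\kappa\gamma$ and
$\|\bS\bc\|\le\|\bS\|^{1/2}\|\bc\|_{\G}\le\gamma\sqrt\kappa/10$, which proves the
bound on the residual.

Write $\|\cdot\|_{\z}$ for $\|\cdot\|_{\nabla^2B(\z)}$ and put
$\pi(\x)=\nabla B(\z)\T(\z-\x)$. By (S5), $\pi\ge-\nu$ on $\Omega$. Let
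$\x\in\Omega$, $t=\|\x-\z\|_{\z}$ and $\x'=(\x+\z)/2$. From (S3), and from (S5)
at $\x'$,
\[
t-2\le\frac{t^2}{2+t}\le(\nabla B(\x')-\nabla B(\z))\T(\x-\z)\le2\nu+\pi(\x).
\]
As $\nu\ge1$, it follows that
\begin{equation}\label{eq:cap}
\|\x-\z\|_{\z}\le\pi(\x)+4\nu\qquad\text{for all }\x\in\Omega .
\end{equation}
The second part of (S5) gives
$\pi(\y)-\nu\log(1+\pi(\y)/\nu)\le V_B(\y,\z)\le\nu$. Thus $\pi(\y)\le2.4\nu$ by
(\ref{eq:log}). Using $\|\bc\|_{\z}\le1/20$ and (\ref{eq:cap}), we obtain
\[
\frac{\bm\xi\T(\x-\y)}\tau
\le\pi(\y)-\pi(\x)+\frac{\pi(\x)+\pi(\y)+8\nu}{20}
\le(2.52+0.95+0.4)\nu\le4\nu .
\]
Finally, adding (\ref{eq:cap}) at $\y+\bv$ and at $\y-\bv$ gives
$\|\bv\|_{\z}\le\pi(\y)+4\nu\le6.4\nu$.
\end{proof}

For the logarithmic barrier the multipliers are explicit. If $\bm a_i\T$ is the
$i$th row of $\bm A$, then $\bm\xi=\bm A\T\bm\mu$ with
\begin{equation}\label{eq:mu}
\mu_i=\frac{\tau}{|r_i(\z)|}\Bigl(1+\frac{\bm a_i\T\bc}{|r_i(\z)|}\Bigr)>0,
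\end{equation}
and $-\bm\mu\T\bm r(\y)\le1.05\,\tau(\pi(\y)+m)\le4\tau m$.

\section{ABA: Algorithm for Nonconvex Problems}\label{sec:alg}

\subsection{ABA Overview and Pseudocode}
A continuous model explains the square root. It is only motivation and is not used
in the proofs. Let $f$ be quadratic, put $\varphi=f+\tau B$, and consider
\[
\dot\y=\z-\y,\qquad\nabla f(\y)+\tau\nabla B(\z)=\bm0 .
\]
Since $\nabla f$ is affine, differentiating the second equation gives
$\tau\nabla^2B(\z)\dot\z=-\nabla\varphi(\z)$. The function $\varphi$ therefore
decreases along both curves:
\[
\frac d{dt}\varphi(\z)=-\tau\|\dot\z\|^2_{\nabla^2B(\z)},\qquad
\frac d{dt}\varphi(\y)\le-\tau V_B(\y,\z).
\]
By the second relation, $V_B$ falls to $\nu$ within a time $T$ of order
$\Delta/(\tau\nu)$. By the first relation and Cauchy--Schwarz, the length of the
path of $\z$ in the barrier metric is then at most of order
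$\sqrt{T\Delta/\tau}$. For $\tau\approx\delta/\nu$ this is
$\sqrt\nu\,\Delta/\delta$.

The ingredients of this model have appeared elsewhere. The motion of $\y$ is a
smoothed Frank--Wolfe iteration \cite{FW}. In game theory it is a perturbed best
response dynamic, for which a perturbed potential is known to be monotone
\cite{HS}. Hofbauer, Sorin and Viossat \cite{HSV} showed that time averages of the
replicator flow follow such a dynamic. Trust region steps in the barrier metric go
back to \cite{Ye92,Ye98}. What we add is the use of the two decreases together to
bound the number of steps, and a discretization that preserves both of them for an
arbitrary Hessian.

Given $\bm g$, a symmetric $\bH$, a matrix $\G\succ\bm0$ and
$\underline\sigma>0$, consider the trust region subproblem
\[
\min\Bigl\{\bm g\T\p+\tfrac12\p\T(\bH+\underline\sigma\G)\p:\
\|\p\|_{\G}\le\tfrac1{10}\Bigr\}.
\]
It reduces to a symmetric eigenvalue problem and one scalar equation. For a global
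minimizer $\p$ there is a number $\sigma\ge\underline\sigma$ such that \cite{MS}
\begin{equation}\label{eq:tr}
\bm g+\bH\p=-\sigma\G\p,\qquad\bH+\sigma\G\succe0,\qquad
\|\p\|_{\G}=\tfrac1{10}\ \text{ if }\ \sigma>\underline\sigma .
\end{equation}
We write $(\p,\sigma)=\mathrm{TR}(\bm g,\bH,\G,\underline\sigma)$.

The tolerances are $\delta>0$ and, when $M>0$, also $\varepsilon>0$. They determine
the parameters
\begin{equation}\label{eq:par}
\alpha=\min\Bigl\{\frac\delta4,\sqrt{\frac{\varepsilon^3}{54M}}\Bigr\},\qquad
\tb=\min\Bigl\{\alpha,\frac\delta{4\nu}\Bigr\},\qquad
\kappa=\frac\alpha\tb\in[1,\nu],\qquad
\gamma=\Bigl(\frac{2M}\alpha\Bigr)^{1/3}.
\end{equation}
When $M=0$ we take $\alpha=\delta/4$, so that $\tb=\delta/(4\nu)$, $\kappa=\nu$ and
$\gamma=0$. Phase one constructs a centered pair. Phase two keeps the pair centered
until Theorem~\ref{thm:cert} applies.

\begin{algo}[ABA -- Averaged Barrier Algorithm]\label{alg}\leavevmode

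\noindent\textbf{Phase one.} Let $Q=f$ if $M=0$, and let
$Q(\x)=\nabla f(\x_0)\T(\x-\x_0)$ if $M>0$. Set $\beta=\beta_{\x_0}$,
$\y=\z=\x_0$ and $s=0$. While $s<1/\tb$:
\begin{enumerate}
\item Set $\G=\nabla^2\beta(\z)$ and $\bc=-\G^{-1}(s\nabla Q(\y)+\nabla\beta(\z))$.
\item Compute $(\p,\sigma)=\mathrm{TR}(\nabla Q(\z+\bc),\nabla^2Q,\G,\tb)$.
\item In this order, set $\z\gets\z+\bc+\p$, \ $s\gets s+1/\sigma$, \
$\y\gets\y+(\z-\y)/(\sigma s)$.
\end{enumerate}
After the loop, set $\tau=1/s$. If $M>0$, reset $\y\gets\x_0$.

\medskip
\noindent\textbf{Phase two.} Repeat:
\begin{enumerate}
\item Define $\G$ and $\bc$ by (\ref{eq:centered}). Set $\bH=\nabla^2F(\y)$ and
$W=\max\{V(\y,\z),\kappa\}$.
\item Compute $(\p,\sigma)=\mathrm{TR}(\bH(\z+\bc-\y),\bH,\G,200\sqrt W)$.
If $V(\y,\z)\le\kappa$ and $\sigma=200\sqrt W$, \textbf{return} $\y$.
\item In this order, set $\z\gets\z+\bc+\p$, \ $\y\gets\y+(\z-\y)/\sigma$.
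\end{enumerate}
\end{algo}

\subsection{Estimates for a Single Step}
The next lemma is used in both phases.

\begin{lemma}\label{lem:step}
Let $\beta$ be self-concordant on $\inte\Omega$, let $\y,\z\in\inte\Omega$, and let
$\G=\nabla^2\beta(\z)$. Suppose $\|\bc\|_{\G}\le1/20$ and $\|\p\|_{\G}\le1/10$, and
put $\bd=\bc+\p$ and $\z_+=\z+\bd$. Then $\z_+\in\inte\Omega$ and the following
hold.
\begin{itemize}
\item[(a)] $\|\nabla\beta(\z_+)-\nabla\beta(\z)-\G\bd\|^*_{\nabla^2\beta(\z_+)}
\le0.032$ and $V_\beta(\z_+,\z)\le0.014$.
\item[(b)] If $\bH+\sigma\G\succeq\bm0$, then
$-\sigma\p\T\G\bd-\frac12\bd\T\bH\bd
\le\frac\sigma2(\|\bc\|_{\G}^2-\|\p\|_{\G}^2)$.
\item[(c)] For every $\eta\in[0,1/2]$,
\[
-\bigl(\nabla\beta(\z)+\G(\bc+\eta\p)\bigr)\T(\z_+-\y)
\le\beta(\y)-\beta(\z_+)-0.8\,V_\beta(\y,\z)+0.069 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $t=\|\bd\|_{\G}\le0.15$. By (S1) and (S2), the point $\z_+$ is interior, and
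the two quantities in (a) are at most $t^2/(1-t)^2$ and $t^2/(2(1-t))$. The left
side of (b) is at most $\sigma(\frac12\|\bd\|_{\G}^2-\p\T\G\bd)$, which equals the
right side. The left side of (c) equals
\[
\beta(\y)-\beta(\z_+)+V_\beta(\z_+,\z)-V_\beta(\y,\z)
-(\bc+\eta\p)\T\G(\z-\y+\bd).
\]
Here $\|\bc+\eta\p\|_{\G}\le0.1$. Also
$\|\z-\y\|_{\G}\le2V_\beta(\y,\z)+0.4$ by (S3) and (\ref{eq:log}). The last term is
therefore at most $0.2\,V_\beta(\y,\z)+0.055$, and (c) follows from (a).
\end{proof}

\section{Convergence Analysis for Phase One of ABA}\label{sec:one}

Progress in phase two will be measured by the potential
\begin{equation}\label{eq:psi}
\Psi(\y,\z)=200\Bigl(\frac{f(\y)-f^*}\tau+B(\y)\Bigr)
+\frac{f(\z)-f^*}\tau+\beta_{\y}(\z)\ \ge\ 0 .
\end{equation}
In this section we bound the length of phase one and the value of $\Psi$ when it
ends. Let $\y_k,\z_k,s_k$ be the values after $k$ iterations, and let $\sigma_k$ be
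the multiplier that produces $\z_{k+1}$.

\begin{lemma}\label{lem:one}
Phase one ends after finitely many iterations, say $K$, with a centered pair and
with $\tau\in[\tb/2,\tb]$. For $0\le k\le K$,
\begin{equation}\label{eq:inv}
\|s_k\nabla Q(\y_k)+\nabla\beta(\z_k)\|^*_{\nabla^2\beta(\z_k)}\le1/20 .
\end{equation}
Moreover, $Q(\z_K)\le Q(\x_0)+\tb$, and
\begin{equation}\label{eq:count}
\sigma_k\le267\bigl(Q(\z_k)-Q(\z_{k+1})\bigr)\ \text{ for }k<K-1,\qquad
(K-1)^2\le267\,\frac{Q(\x_0)-Q(\z_{K-1})}\tb .
\end{equation}
\end{lemma}
\begin{proof}
For $k=0$, (\ref{eq:inv}) follows from (\textbf B), because $\nabla R(\bm0)=\bm0$
and $\nabla^2\beta\succeq\nabla^2B$. Suppose it holds for $k$. By (\ref{eq:tr}),
$\nabla Q(\z_{k+1})=-\sigma_k\G\p$. Since
$s_{k+1}\y_{k+1}=s_k\y_k+\z_{k+1}/\sigma_k$ and $\nabla Q$ is affine,
\begin{equation}\label{eq:grads}
s_k\nabla Q(\y_k)=-\nabla\beta(\z_k)-\G\bc,\qquad
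s_{k+1}\nabla Q(\y_{k+1})=-\nabla\beta(\z_k)-\G(\bc+\p).
\end{equation}
Lemma~\ref{lem:step}(a) now gives (\ref{eq:inv}) for $k+1$. With $\bd=\bc+\p$,
Lemma~\ref{lem:step}(b) gives
\[
Q(\z_{k+1})-Q(\z_k)=\nabla Q(\z_{k+1})\T\bd-\tfrac12\bd\T\nabla^2Q\,\bd
\le\frac{\sigma_k}2\bigl(\|\bc\|_{\G}^2-\|\p\|_{\G}^2\bigr).
\]
If $\sigma_k>\tb$, the right side is at most $-3\sigma_k/800\le-\sigma_k/267$. If
$\sigma_k=\tb$, it is at most $\tb$, and this iteration is the last one. Whenever
$s_j<1/\tb$, Cauchy--Schwarz therefore yields
\[
j^2\le\Bigl(\sum_{k<j}\sigma_k\Bigr)\Bigl(\sum_{k<j}\frac1{\sigma_k}\Bigr)
\le267\,\frac{Q(\x_0)-Q(\z_j)}\tb .
\]
As $Q$ is bounded on $\Omega$, the phase ends. The bound on $Q(\z_K)$ and
(\ref{eq:count}) follow. We have $1/\tb\le s_K\le2/\tb$ because $\sigma_{K-1}\ge\tb$.
Finally, for either choice of $Q$, (\ref{eq:inv}) with $k=K$ says that the pair
passed to phase two is centered.
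\end{proof}

For nonconvex $f$, an average of points with low objective values can have a high
objective value. The next lemma shows that the averages formed in phase one do not.

\begin{lemma}\label{lem:oneqp}
If $M=0$, then $K\le1+\sqrt{267\Delta/\tb}$ and
$\Psi(\y_K,\z_K)\le C(\nu+\Delta/\tb)$.
\end{lemma}
\begin{proof}
Here $Q=f$ and $\beta=B$. Lemma~\ref{lem:one} gives the bound on $K$ and
$f(\z_K)-f^*\le\Delta+\tb$. By Lemma~\ref{lem:step}(a), one iteration increases
$B(\z_k)$ by at most $0.15\sqrt\nu+0.014$. Hence $B(\z_k)\le K\sqrt\nu$ for all
$k$, and $B(\y_K)\le K\sqrt\nu$ by convexity. Note that
$K\sqrt\nu\le C(\nu+\Delta/\tb)$.

It remains to bound $f(\y_K)$. Since $\y_1=\z_1$, we may assume $K\ge2$. For
$1\le k<K$ put
\[
\theta_k=1-\frac{s_k}{s_{k+1}},\qquad
\omega_k=\frac12\Bigl(\frac1{s_k}+\frac1{s_{k+1}}\Bigr),
\]
so that $\y_{k+1}-\y_k=\theta_k(\z_{k+1}-\y_k)$. By (\ref{eq:grads}),
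\[
\tfrac12\bigl(\nabla f(\y_k)+\nabla f(\y_{k+1})\bigr)
=-\omega_k\bigl(\nabla B(\z_k)+\G(\bc+\eta\p)\bigr),\qquad
\eta=\frac{s_k}{s_k+s_{k+1}}\le\frac12 .
\]
The trapezoidal rule is exact for the affine map $\nabla f$. Using
Lemma~\ref{lem:step}(c) and then the convexity of $B$, we find
\begin{align*}
f(\y_{k+1})-f(\y_k)&\le\omega_k\theta_k\bigl(B(\y_k)-B(\z_{k+1})+0.069\bigr)\\
&\le\omega_k\bigl(B(\y_k)-B(\y_{k+1})\bigr)
+0.069\Bigl(\frac1{s_k}-\frac1{s_{k+1}}\Bigr).
\end{align*}
The weights $\omega_k$ decrease, $\omega_1\le1/s_1=\sigma_0$, and $B\ge0$.
Summation by parts gives
\[
f(\y_K)\le f(\z_1)+\sigma_0\bigl(B(\z_1)+0.069\bigr).
\]
By (\textbf B), $B(\z_1)\le0.002+0.15/20+0.014\le0.03$. By (\ref{eq:count}),
$f(\z_1)\le f(\x_0)$ and $\sigma_0\le267\Delta$. Thus $f(\y_K)-f^*\le28\Delta$.
Substituting these bounds and $\tau\ge\tb/2$ in (\ref{eq:psi}) completes the proof.
\end{proof}

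\begin{lemma}\label{lem:onelh}
If $M>0$, then $K\le C\sqrt{1+\Lambda/\tb}$ and
$\Psi(\x_0,\z_K)\le C(1+\Lambda/\tb)$.
\end{lemma}
\begin{proof}
Fix $k\le K$, and put $\bu=\z_k-\x_0$ and $\Gamma=-Q(\z_k)$. Here $Q$ is affine, so
$s_kQ+\beta$ is self-concordant. By (\ref{eq:inv}) and (S4), its value at $\z_k$
exceeds its value at $\x_0$ by at most $0.002$. Hence
\begin{equation}\label{eq:Rb}
R(\bu)\le\beta(\z_k)\le s_k\Gamma+0.004 .
\end{equation}
Taylor's theorem gives
\[
\Gamma\le3f(\x_0)+f(\x_0+\bu)-4f(\x_0+\bu/2)+\frac M4\|\bu\|^3
\le4\Lambda+\frac\tb4R(\bu),
\]
where we used $M=\tb\kappa\gamma^3/2$ and $\kappa\gamma^3\|\bu\|^3\le2R(\bu)$.
Since $s_k\le2/\tb$, these inequalities imply $\Gamma\le8\Lambda+\tb$. The bound on
$K$ now follows from (\ref{eq:count}). Also $\beta(\z_K)\le16\Lambda/\tb+3$ by
(\ref{eq:Rb}). The other terms of $\Psi(\x_0,\z_K)$ add up to at most
$402\Lambda/\tb+0.4$.
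\end{proof}

\section{Convergence Analysis for Phase Two of ABA}\label{sec:two}

Consider one iteration of phase two, from a centered pair $(\y,\z)$ to
$(\y_+,\z_+)$. We abbreviate $\beta=\beta_{\y}$ and $V=V(\y,\z)$, and put
\[
\bd=\bc+\p,\qquad\bu=\z-\y,\qquad\bv=\z_+-\y=\bu+\bd,\qquad
\theta=\frac1\sigma\le\frac1{200\sqrt W}\le\frac1{200}.
\]
Then $\y_+=\y+\theta\bv$, and both new points are interior. The definition of
$\bc$ and (\ref{eq:tr}) give
\begin{equation}\label{eq:basic}
\nabla F(\y)=-\nabla\beta(\z)-\G\bc,\qquad\bH\bv=-\sigma\G\p .
\end{equation}
Because $\tau\ge\tb/2$, the Hessian of $F$ is Lipschitz with constant
$M/\tau\le\kappa\gamma^3$.

\subsection{Preservation of Centering}

\begin{lemma}\label{lem:center}
Let $\bS_+=\nabla^2R(\bv)$ and $\rho=\theta\|\bv\|_{\bS_+}$. Then $\rho\le0.013$,
and $(\y_+,\z_+)$ is centered.
\end{lemma}
\begin{proof}
If $\gamma=0$, then $\rho=0$. Otherwise let $\bS=\nabla^2R(\bu)$. We have
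$\|\bd\|_{\bS}\le\|\bd\|_{\G}\le0.15$, and $\|\bu\|_{\bS}\le2\sqrt W$ by
(\ref{eq:V}). Applying (S1) to $R$ gives
$\|\bv\|_{\bS_+}\le(2\sqrt W+0.15)/0.85\le2.6\sqrt W$. Thus $\rho\le0.013$.

By (\ref{eq:basic}), $\nabla F(\y)+\theta\bH\bv=-\nabla\beta(\z)-\G\bd$. Since
$\z_+-\y_+=(1-\theta)\bv$, it follows that
$\nabla F(\y_+)+\nabla\beta_{\y_+}(\z_+)=\be_1+\be_2+\be_3$, where
\begin{align*}
\be_1&=\nabla\beta(\z_+)-\nabla\beta(\z)-\G\bd,\\
\be_2&=\nabla R((1-\theta)\bv)-\nabla R(\bv),\\
\be_3&=\nabla F(\y_+)-\nabla F(\y)-\theta\bH\bv .
\end{align*}
Let $\G'=\nabla^2\beta(\z_+)\succeq\bS_+$. Lemma~\ref{lem:step}(a) gives
$\|\be_1\|^*_{\G'}\le0.032$. By (\ref{eq:R}), $\bm0\preceq\nabla^2R(t\bv)\preceq\bS_+$
for $t\in[0,1]$. Integrating over $[1-\theta,1]$ gives $\|\be_2\|^*_{\G'}\le\rho$.
If $\gamma=0$, then $\be_3=\bm0$. Otherwise, put $\chi=\gamma\|\bv\|$, so that
$\rho^2=\theta^2\kappa(\chi^2+3\chi^4)$. From
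$\|\be_3\|\le\kappa\gamma\theta^2\chi^2/2$ and $\G'\succeq\kappa\gamma^2\bm I$ we
get
\[
\|\be_3\|^*_{\G'}\le\tfrac12\sqrt\kappa\,\theta^2\chi^2\le\tfrac12\theta\rho\le0.001 .
\]
Finally, (\ref{eq:R}) shows that $\nabla^2\beta_{\y_+}(\z_+)\succeq(1-\theta)^2\G'$.
The new centering error is therefore at most $0.046/0.995<1/20$.
\end{proof}

\subsection{Decrease of the Potential}
The next two lemmas are the discrete forms of the two decreases described in
Section~\ref{sec:alg}.

\begin{lemma}\label{lem:y}
$F(\y_+)+B(\y_+)\le F(\y)+B(\y)-\theta\,(0.8\,V-0.07)$.
\end{lemma}
\begin{proof}
Let $\chi=\gamma\|\bv\|$. The remainder in the second-order expansion of
$F(\y+\theta\bv)$ is at most $\kappa\theta^3\chi^3/6\le\theta\rho^2/6\le0.001\,\theta$.
By (\ref{eq:basic}) and Lemma~\ref{lem:step}(c) with $\eta=1/2$,
\begin{align*}
F(\y_+)-F(\y)
&\le-\theta\bigl(\nabla\beta(\z)+\G(\bc+\p/2)\bigr)\T\bv+0.001\,\theta\\
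&\le\theta\bigl(\beta(\y)-\beta(\z_+)-0.8\,V+0.07\bigr).
\end{align*}
Since $\beta(\y)=B(\y)$ and $\beta(\z_+)\ge B(\z_+)$, convexity gives
$B(\y_+)-B(\y)\le\theta(\beta(\z_+)-\beta(\y))$. Adding the two inequalities proves
the lemma.
\end{proof}

\begin{lemma}\label{lem:z}
$F(\z_+)+\beta_{\y_+}(\z_+)\le F(\z)+\beta_{\y}(\z)
+\frac\sigma2\bigl(\|\bc\|_{\G}^2-\|\p\|_{\G}^2\bigr)+0.15\sqrt W+0.022$.
\end{lemma}
\begin{proof}
Let $P$ be the second-order Taylor polynomial of $F$ at $\y$. By (\ref{eq:basic}),
\[
\nabla P(\z_+)=\nabla F(\y)+\bH\bv=-\nabla\beta(\z)-\G\bc-\sigma\G\p .
\]
Since $P(\z_+)-P(\z)=\nabla P(\z_+)\T\bd-\frac12\bd\T\bH\bd$, parts (a) and (b) of
Lemma~\ref{lem:step} yield
\begin{align*}
(P+\beta)(\z_+)-(P+\beta)(\z)
&=V_\beta(\z_+,\z)-\bc\T\G\bd-\sigma\p\T\G\bd-\tfrac12\bd\T\bH\bd\\
&\le0.022+\frac\sigma2\bigl(\|\bc\|_{\G}^2-\|\p\|_{\G}^2\bigr).
\end{align*}

We next replace $P$ by $F$. If $\gamma=0$, they coincide. Otherwise put
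$\chi=\gamma\|\bu\|$ and $t=0.15$. From
$\G\succeq\kappa\gamma^2(1+\chi^2)\bm I$ we get
$\gamma\|\bd\|\le t/\sqrt{\kappa(1+\chi^2)}\le t$. On the segment $[\z,\z_+]$,
\[
\|\nabla F-\nabla P\|\le\frac{\kappa\gamma}2(\chi+t)^2
\le\frac{\kappa\gamma}2(1+t^2)(1+\chi^2).
\]
By (\ref{eq:V}), $\kappa(1+\chi^2)\le\kappa+2V\le3W$. The change in $F-P$ along the
segment is therefore at most
\[
\tfrac12\,t(1+t^2)\sqrt{\kappa(1+\chi^2)}\le0.15\sqrt W .
\]
Lastly, $\beta_{\y_+}(\z_+)\le\beta(\z_+)$ because $R((1-\theta)\bv)\le R(\bv)$.
\end{proof}

\begin{theorem}\label{thm:pot}
Every pair generated in phase two is centered, and every iteration that does not
return satisfies
\[
\Psi(\y_+,\z_+)\le\Psi(\y,\z)-\tfrac14\sqrt\kappa .
\]
If $\Psi_0$ is the value of $\Psi$ at the end of phase one, then phase two returns
within $1+4\Psi_0/\sqrt\kappa$ iterations.
\end{theorem}
\begin{proof}
Centering follows from Lemmas~\ref{lem:one} and \ref{lem:center}. Add $200$ times
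the inequality of Lemma~\ref{lem:y} to that of Lemma~\ref{lem:z}. As
$200\theta\le1\le\sqrt W$ and $0.07+0.15+0.022\le0.25$, we obtain
\[
\Psi(\y_+,\z_+)-\Psi(\y,\z)\le-\frac{160\,V}\sigma
+\frac\sigma2\Bigl(\frac1{400}-\|\p\|_{\G}^2\Bigr)+0.25\sqrt W .
\]
\textbf{Case 1: $\sigma>200\sqrt W$.} Then $\|\p\|_{\G}=1/10$ by (\ref{eq:tr}). The
middle term equals $-3\sigma/800\le-0.75\sqrt W$, so the right side is at most
$-0.5\sqrt W$.

\noindent\textbf{Case 2: $\sigma=200\sqrt W$.} Since the iteration does not return,
$V>\kappa$, and so $V=W$. The right side is at most
$(-0.8+0.25+0.25)\sqrt W=-0.3\sqrt W$.

In both cases the decrease is at least $\sqrt\kappa/4$. The iteration bound follows
because $\Psi\ge0$.
\end{proof}

\section{Convergence Analysis of ABA}\label{sec:main}

We now combine the bounds for the two phases.

\begin{theorem}[Nonconvex Quadratic Programming]\label{thm:qp}
Suppose that \emph{(\textbf B)} holds, that $f$ is any quadratic function, and that
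$\delta>0$. Then ABA with $M=0$ returns a point $\y\in\inte\Omega$ after at most
\[
C\sqrt\nu\,\Bigl(1+\frac{f(\x_0)-f^*}\delta\Bigr)
\]
iterations, where $C$ is an absolute constant. This point satisfies
\begin{align}
\nabla f(\y)\T(\x-\y)&\ge-\delta&&\text{for all }\x\in\Omega,\label{eq:first}\\
\bv\T\nabla^2f\,\bv&\ge-2048\,\nu^{3/2}\delta
&&\text{whenever }\y\pm\bv\in\Omega.\label{eq:second}
\end{align}
For a polytope with the logarithmic barrier we have $\nu=m$, and the multipliers
(\ref{eq:mu}) satisfy $\bm\mu>\bm0$, $\nabla f(\y)+\bm A\T\bm\mu=\bm0$ and
$-\bm\mu\T\bm r(\y)\le\delta$.
\end{theorem}
\begin{proof}
Here $\kappa=\nu$, $\gamma=0$ and $\tb=\delta/(4\nu)$. By Lemma~\ref{lem:oneqp},
phase one takes at most $1+C\sqrt{\nu\Delta/\delta}$ iterations, and
$\Psi_0\le C\nu(1+\Delta/\delta)$. Theorem~\ref{thm:pot} then gives the iteration
bound. At termination the pair is centered and $V\le\kappa$. Since
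$4\tau\nu\le\delta$, Theorem~\ref{thm:cert} shows that $\y$ is a $(0,\delta)$-KKT
point. This is (\ref{eq:first}), and it also gives the statement on multipliers.

At termination we also have $\sigma=200\sqrt\nu$. By (\ref{eq:tr}),
$\nabla^2f\succeq-200\,\tau\sqrt\nu\,\nabla^2B(\z)$. Together with the last
assertion of Theorem~\ref{thm:cert}, this yields (\ref{eq:second}).
\end{proof}

The bound in Theorem~\ref{thm:qp} involves no norm of $\nabla^2f$ and no condition
number of $\bm A$, and it is invariant under affine changes of variables. For a
polytope, every limit of the output as $\delta\to0$ is a KKT point. By
(\ref{eq:second}), the Hessian is positive semidefinite on the null space of the
constraints active at such a limit, as for the method in \cite{Ye98}. When $m$ is
much larger than $n$, the barrier of Lee and Sidford \cite{LS} replaces $\sqrt m$
by $\sqrt n$ times a power of $\log m$.

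\begin{theorem}[Objectives with a Lipschitz Hessian]\label{thm:lh}
Suppose that \emph{(\textbf B)} and \emph{(\textbf{LH})} hold with $M>0$, that
$\varepsilon>0$, and that $0<\delta\le\Lambda$, where
$\Lambda=\max_\Omega f-\min_\Omega f$. Then ABA returns an
$(\varepsilon,\delta)$-KKT point after at most
\begin{equation}\label{eq:bound}
C\Lambda\Bigl(\frac{M^{1/2}}{\varepsilon^{3/2}}
+\frac{\sqrt\nu\,M^{1/4}}{\varepsilon^{3/4}\delta^{1/2}}
+\frac{\sqrt\nu}\delta\Bigr)
\end{equation}
iterations, where $C$ is an absolute constant. Each iteration evaluates $\nabla f$
and $\nabla^2f$ at most once.
\end{theorem}
\begin{proof}
We have $\tb\le\alpha\le\Lambda$ and $\kappa=\alpha/\tb$. By
Lemma~\ref{lem:onelh} and Theorem~\ref{thm:pot}, the number of iterations is at
most
\[
C\sqrt{\frac\Lambda\tb}+\frac{C\Lambda}{\tb\sqrt\kappa}
\le\frac{C\Lambda}{\sqrt{\alpha\tb}}
=C\Lambda\max\Bigl\{\frac1\alpha,\ 2\sqrt{\frac\nu{\alpha\delta}}\Bigr\}.
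\]
Substituting $1/\alpha=\max\{4/\delta,\sqrt{54M}\,\varepsilon^{-3/2}\}$ gives
(\ref{eq:bound}). By (\ref{eq:par}), $4\tau\nu\le\delta$ and
$3\tau\kappa\gamma\le3\alpha\gamma=(54M\alpha^2)^{1/3}\le\varepsilon$. The
conclusion follows from Theorem~\ref{thm:cert}.
\end{proof}

For $\delta=\varepsilon\le\min\{1,\Lambda\}$, the bound (\ref{eq:bound}) is
$O(\varepsilon^{-3/2}+\sqrt\nu\,\varepsilon^{-5/4})$. Its leading term has the
exponent of cubic regularization and does not depend on $\nu$.

We apply this to the global step of NPASA \cite{DH}. For the nonlinear program
$\min\{f(\x):\bm h(\x)=\bm0,\ \x\in\Omega\}$, that step minimizes
$\mathcal L_q=f+\bar{\bm\lambda}\T\bm h+q\|\bm h\|^2$ over $\Omega$, with
$\bar{\bm\lambda}$ and $q$ fixed. Its accuracy is measured by
\[
E_{m,0}(\x,\bm\lambda,\bm\mu)
=\Bigl\|\nabla f(\x)+\sum_j\lambda_j\nabla h_j(\x)+\bm A\T\bm\mu\Bigr\|^2
-\bm\mu\T\bm r(\x).
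\]

\begin{corollary}
Let $\Omega$ be a polytope for which \emph{(\textbf B)} holds with the logarithmic
barrier. Suppose $\mathcal L_q$ satisfies \emph{(\textbf{LH})} with constant
$M_q>0$. Let $\Lambda_q=\max_\Omega\mathcal L_q-\min_\Omega\mathcal L_q$ and
$0<\phi\le\min\{\Lambda_q,M_q^{-2}\}$. Then ABA, applied to $\mathcal L_q$ with
$\varepsilon^2=\delta=\phi/2$, finds $\y\in\Omega$ and $\bm\mu\ge\bm0$ with
\[
E_{m,0}(\y,\bar{\bm\lambda}+2q\bm h(\y),\bm\mu)\le\phi
\]
in at most $C\sqrt m\,\Lambda_q/\phi$ iterations.
\end{corollary}
\begin{proof}
The estimator equals
$\|\nabla\mathcal L_q(\y)+\bm A\T\bm\mu\|^2-\bm\mu\T\bm r(\y)$, which is at most
$\varepsilon^2+\delta$ by (\ref{eq:kkt}). Since $M_q\le\phi^{-1/2}$, each term in
(\ref{eq:bound}) is at most $C\sqrt m\,\Lambda_q/\phi$.
\end{proof}

The corollary concerns one global step and does not bound the number of outer
iterations of NPASA. We close by showing that the factor $\sqrt m$ cannot be
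reduced by methods that, like ABA, take short steps and average them.

\begin{proposition}
Let $\Omega=[-1,1]^n$ with the logarithmic barrier, so that $m=2n$. Let
$f(\x)=-\sum_ix_i$, $\z_0=\x_0=\bm0$ and $\delta=\Delta/2$. Suppose that interior
points $\z_k$ satisfy $\|\z_{k+1}-\z_k\|_{\nabla^2B(\z_k)}\le1$, and that the
convex hull of $\z_0,\dots,\z_N$ contains a $(0,\delta)$-KKT point. Then
$N\ge\sqrt m/2$.
\end{proposition}
\begin{proof}
Here $\Delta=n$. A $(0,\delta)$-KKT point $\y$ has $\sum_iy_i\ge n/2$, and so
$\|\y\|\ge\sqrt n/2$. Since $\nabla^2B\succeq2\bm I$, each step has Euclidean
length at most $1/\sqrt2$. Thus $N/\sqrt2\ge\sqrt n/2$.
\end{proof}

\section{Conclusion}
The square root dependence of interior point methods on the barrier parameter does
not require a convex objective when the goal is an approximate KKT point. For
quadratic objectives on a compact convex set, averaging lowers the iteration bound
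from order $\nu\Delta/\delta$ to order $\sqrt\nu\,(1+\Delta/\delta)$, using the
same kind of subproblem as earlier barrier methods. The argument also covers
objectives with a Lipschitz Hessian. We have not shown that the product
$\sqrt\nu\,\Delta/\delta$ is optimal, and we have not studied rounding errors or
practical performance. Treating nonlinear equality constraints inside the
iteration, rather than through an augmented Lagrangian, is a natural next step.

\begin{thebibliography}{99}
\bibitem{BCY} W. Bian, X. Chen, and Y. Ye, Complexity analysis of interior point
algorithms for non-Lipschitz and nonconvex minimization, Math. Program., 149 (2015).
\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint, An adaptive cubic
regularization algorithm for nonconvex optimization with convex constraints and its
function-evaluation complexity, IMA J. Numer. Anal., 32 (2012).
\bibitem{DH} J. Diffenderfer and W. W. Hager, NPASA: An algorithm for nonlinear
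programming -- Motivation and Global Convergence, arXiv:2107.07479, 2021.
\bibitem{DS} P. Dvurechensky and M. Staudigl, Hessian barrier algorithms for
non-convex conic optimization, Math. Program., 209 (2025).
\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, The
complexity of computing KKT solutions of quadratic programs, arXiv:2311.13738, 2023.
\bibitem{FW} M. Frank and P. Wolfe, An algorithm for quadratic programming, Naval
Res. Logist. Quart., 3 (1956).
\bibitem{HLY} G. Haeser, H. Liu, and Y. Ye, Optimality condition and complexity
analysis for linearly-constrained optimization without differentiability on the
boundary, Math. Program., 178 (2019).
\bibitem{HL} C. He and Z. Lu, A Newton-CG based barrier method for finding a
second-order stationary point of nonconvex conic optimization with complexity
guarantees, SIAM J. Optim., 33 (2023).
\bibitem{HS} J. Hofbauer and W. H. Sandholm, On the global convergence of
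stochastic fictitious play, Econometrica, 70 (2002).
\bibitem{HSV} J. Hofbauer, S. Sorin, and Y. Viossat, Time average replicator and
best-reply dynamics, Math. Oper. Res., 34 (2009).
\bibitem{Kar} N. Karmarkar, A new polynomial-time algorithm for linear programming,
Combinatorica, 4 (1984).
\bibitem{LJ} S. Lacoste-Julien, Convergence rate of Frank--Wolfe for non-convex
objectives, arXiv:1607.00345, 2016.
\bibitem{LS} Y. T. Lee and A. Sidford, Solving linear programs with
$\sqrt{\mathrm{rank}}$ linear system solves, arXiv:1910.08033, 2019.
\bibitem{MS} J. J. Mor\'e and D. C. Sorensen, Computing a trust region step, SIAM
J. Sci. Statist. Comput., 4 (1983).
\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer,
2004.
\bibitem{NN} Y. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms
in Convex Programming, SIAM, 1994.
\bibitem{OW} M. O'Neill and S. J. Wright, A log-barrier Newton-CG method for bound
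constrained optimization with complexity guarantees, IMA J. Numer. Anal., 41 (2021).
\bibitem{Ren} J. Renegar, A polynomial-time algorithm, based on Newton's method,
for linear programming, Math. Program., 40 (1988).
\bibitem{XW} Y. Xie and S. J. Wright, Complexity of a projected Newton-CG method
for optimization with bounds, arXiv:2103.15989, 2021.
\bibitem{Ye92} Y. Ye, On affine scaling algorithms for nonconvex quadratic
programming, Math. Program., 56 (1992).
\bibitem{Ye98} Y. Ye, On the complexity of approximating a KKT point of quadratic
programming, Math. Program., 80 (1998).
\bibitem{Landscape} The computational landscape of constrained cubic regularization
and quadratic programming, arXiv:2612.28880, 2026.
\bibitem{Barrier} The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex
constrained optimization despite higher-order smoothness, arXiv:2612.32206, 2026.
\end{thebibliography}

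\appendix
\section{Self-Concordance Definitions and Results}\label{app}
The following material can be found in \cite[Sections 4.1 and 4.2]{Nes}.

A convex $\mathcal C^3$ function $\beta$ on an open convex set is
\emph{self-concordant} if it tends to infinity at every boundary point and
$|D^3\beta(\z)[\bv,\bv,\bv]|\le2(\bv\T\nabla^2\beta(\z)\bv)^{3/2}$ for all $\z$ and
$\bv$. The class contains the affine functions and is closed under sums. If the
domain is bounded, the Hessian is positive definite.

Let $\beta$ be self-concordant with $\G=\nabla^2\beta(\z)\succ\bm0$, and let
$t=\|\bd\|_{\G}$.
\begin{itemize}
\item[(S1)] If $t<1$, then $\z+\bd$ is in the domain and
$(1-t)^2\G\preceq\nabla^2\beta(\z+\bd)\preceq(1-t)^{-2}\G$.
\item[(S2)] If $t<1$, then integration of (S1) gives
\[
\|\nabla\beta(\z+\bd)-\nabla\beta(\z)-\G\bd\|^*_{\G}\le\frac{t^2}{1-t},\qquad
V_\beta(\z+\bd,\z)\le\frac{t^2}{2(1-t)} .
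\]
\item[(S3)] If $\z+\bd$ is in the domain, then
\[
V_\beta(\z+\bd,\z)\ge t-\log(1+t),\qquad
(\nabla\beta(\z+\bd)-\nabla\beta(\z))\T\bd\ge\frac{t^2}{1+t} .
\]
\item[(S4)] If $\zeta=\|\nabla\beta(\z)\|^*_{\G}<1$, then
$\beta(\z)-\inf\beta\le\zeta^2/(2(1-\zeta))$.
\end{itemize}
A self-concordant function $B$ on $\inte\Omega$ is a \emph{$\nu$-self-concordant
barrier} if $\|\nabla B(\z)\|^*_{\nabla^2B(\z)}\le\sqrt\nu$ for all $\z$. In that
case $\nu\ge1$ and the following holds.
\begin{itemize}
\item[(S5)] For $\z\in\inte\Omega$ and $\x\in\Omega$, we have
$\nabla B(\z)\T(\x-\z)\le\nu$. If $\x\in\inte\Omega$, the inequality is strict and
\[
B(\x)\ge B(\z)-\nu\log\Bigl(1-\frac1\nu\nabla B(\z)\T(\x-\z)\Bigr).
\]
\end{itemize}

\end{document}
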